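# How Much May the Stepsize Fluctuate? The Exact Threshold for Alternating Gradient Descent-Ascent with Negative Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating gradient descent-ascent with negative momentum was recently shown to converge on smooth convex-concave problems for a whole interval of constant stepsizes. We ask whether the stepsize may move within this interval during a run. It may, but only up to a relative fluctuation $\delta_*(\beta)$, which we determine exactly for every momentum parameter $\beta\in(-1,0)$. Below this threshold, all sufficiently small schedules converge on all smooth convex-concave objectives, with a rate whose constant is asymptotically exact. Above it, there are exponentially divergent instances, however small the stepsizes are. The threshold behaves like $\pi|\beta|$ as $\beta\to0$. The proof rests on an arcsine law for how convex-concave trajectories divide the squared gradient norm between the two players, which shows that bilinear games are the worst case. Finally, the threshold disappears if the first player averages its current and previous stepsizes.

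## 1 Introduction

Consider the minimax problem

$$\min_x\max_y\ f(x,y)$$

with a smooth convex-concave objective. Gradient descent-ascent need not converge on it. One inexpensive repair, due to Gidel et al. (2019), is to let the players take turns and give both a negative momentum. We study this method, called AltGDA-NeMo, with a stepsize that may change at every iteration:

$$\begin{aligned}x_{k+1}&=x_k-\eta_k\nabla_xf(x_k,y_k)+\beta(x_k-x_{k-1}),\\ y_{k+1}&=y_k+\eta_k\nabla_yf(x_{k+1},y_k)+\beta(y_k-y_{k-1}).\end{aligned}\tag{1}$$

Here $\beta\in(-1,0)$ and $(x_{-1},y_{-1})=(x_0,y_0)$.

For $L$-smooth $f$ and a constant stepsize $\eta$, Shugart et al. (2026) proved convergence at one pair $(\eta,\beta)$. Anonymous (2026) extended this to the triangle $0<\eta L\le-\beta\le\frac12$, and related the method to Adam, whose effective stepsize changes continually. Once every stepsize in an interval is known to be safe, a new question arises: *is it safe to switch between them?*

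For the extragradient method (Korpelevich, 1976) it is, because one potential decreases for all stepsizes below $1/L$. The potential of Anonymous (2026) depends on the stepsize, so it gives no such guarantee. We find exactly how much switching AltGDA-NeMo tolerates. Our results, for arbitrary sequences $\eta_k\in[(1-\delta)\eta,(1+\delta)\eta]$, are the following.

- We give the critical fluctuation $\delta_*(\beta)$ as the root of an explicit scalar equation. If $\delta<\delta_*(\beta)$ and $\eta L$ is small, the constant-stepsize rates persist. If $\delta>\delta_*(\beta)$, no value of $\eta$ is safe. Thus switching between two certified stepsizes can cause exponential divergence.
- We find the exact small-stepsize constant in the convex-concave rate. For constant stepsizes, this replaces the factor $375/32$ of Anonymous (2026) by the optimal $(1+|\beta|)^3/2$ as $\eta L\to0$.
- Near the tip of the triangle, we show that the critical fluctuation is $(\pi+o(1))|\beta|$, uniformly over $\eta L\le|\beta|$.
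- We show that every $\delta<1$ is tolerated if the $x$-update uses the stepsize $(\eta_{k-1}+\eta_k)/2$.

## 2 Related Works

**Negative momentum.** Gidel et al. (2019) analyzed bilinear games and local convergence. The global results of Shugart et al. (2026) and Anonymous (2026) use a constant stepsize and a quadratic potential found by semidefinite programming. We start instead from the identity that Anonymous (2026, Section F.2) used for a bilinear lower bound. Like Shugart et al. (2026), we evaluate $f$ at pairs $(x_j,y_k)$ that the method never visits; see also Krivchenko et al. (2026). We need such pairs for all time differences $j-k$.

**Time-varying dynamics.** Feng et al. (2023) showed that negative momentum diverges on a bilinear game whose payoff matrix changes sign at every round. They also proved convergence under summable perturbations of the matrix. Baelde (2026) derived resonance thresholds for primal-dual learning in a slowly changing environment. In our setting the objective is fixed and is a general convex-concave function, and the stepsizes stay positive.

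Without momentum, alternation on a bilinear game is a form of leapfrog integration (Bailey et al., 2020), which variable steps can destabilize (Skeel, 1993). Our divergent schedule uses the familiar idea of most destabilizing switching (Margaliot, 2006). Our averaged stepsize is the usual staggering of variable-step leapfrog.

**Linear behavior of saddle dynamics.** Holding & Lestas (2021) proved that the limiting solutions of the continuous-time gradient dynamics of a $C^2$ convex-concave function satisfy a linear differential equation. Our arcsine law is a quantitative statement in the same spirit, valid for finite discrete trajectories and uniform in the objective and the dimension. Its proof adapts the reproducing formula of Calderón (1964).

## 3 Preliminaries

### 3.1 Notations

The objective is a differentiable function $f:\mathcal H\times\mathcal K\to\mathbb R$ on a product of real Hilbert spaces. We write $z_k=(x_k,y_k)$ and $w_k=(u_k,v_k)=z_k-z_{k-1}$, and set

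$$b=-\beta\in(0,1),\qquad c=\frac{2b}{1+b}\in(0,1).$$

For $\eta>0$ and $\delta\in[0,1)$, an *$(\eta,\delta)$-schedule* is any sequence $\eta_k=\eta r_k$ with $r_k\in[1-\delta,1+\delta]$. It may depend on the objective and on the iterates.

### 3.2 Problem setting

The following assumptions hold throughout.

**Assumption 1** (Convex-concavity). For some $\mu\ge0$, the function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. The case $\mu=0$ is ordinary convex-concavity.

**Assumption 2** (Smoothness). The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 3** (Attainability). The function $f$ has a saddle point $z_*$.

## 4 Main Convergence Results

Define

$$\Gamma=\Gamma(\beta,\delta)=c-\frac1\pi\int_0^\pi\max\Big\{\delta\,|\cos\theta-c|,\ \frac{\delta^2\cos\theta}{1-c}\Big\}\,d\theta.\tag{2}$$

The subtracted term is continuous and strictly increasing in $\delta$. It vanishes at $\delta=0$, and at $\delta=1$ it is at least $\frac1\pi\int_0^\pi|\cos\theta-c|\,d\theta>c$. So $\Gamma(\beta,\cdot)$ has a unique root $\delta_*(\beta)\in(0,1)$.

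**Theorem 4.1.** *Fix $\beta\in(-1,0)$, $\delta<\delta_*(\beta)$ and $\varepsilon>0$. There is $\bar\eta>0$, depending only on these three numbers, such that if $\eta L\le\bar\eta$, then (1) with any $(\eta,\delta)$-schedule satisfies*

$$\eta\sum_{k=0}^\infty\eta_k\|\nabla f(z_k)\|^2\le(1+\varepsilon)\frac{(1+b)^2}{\Gamma}\|z_0-z_*\|^2\tag{3}$$

*and, for every $T\ge0$,*

$$\|z_T-z_*\|^2\le4\exp\Big(-\frac{(1-\delta)\eta\mu T}{20}\Big)\|z_0-z_*\|^2.\tag{4}$$

Thus the average squared gradient norm is $O(1/T)$. For $\mu>0$ and $\eta=\bar\eta/L$, the iteration complexity is linear in $L/\mu$. The next result shows that the threshold and the constant in (3) are both exact.

**Theorem 4.2.** *Fix $\beta\in(-1,0)$ and $\delta\in[0,1)$, and let $f(x,y)=Lxy$ on $\mathbb R\times\mathbb R$. For small $\eta L$ and any $z_0\ne0$, there is a schedule with values in $\{(1\pm\delta)\eta\}$ such that, for all $T$,*

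$$\log\frac{\|z_T\|^2}{\|z_0\|^2}=-\big(\Gamma+O(\sqrt{\eta L})\big)\frac{\eta L^2}{(1+b)^2}\sum_{k<T}\eta_k+O(\eta L),\tag{5}$$

*with constants depending only on $(\beta,\delta)$. Consequently:*

1. *If $\delta>\delta_*(\beta)$, then for all $\eta,L>0$, some $(\eta,\delta)$-schedule makes (1) diverge exponentially on an $L$-smooth bilinear objective.*
2. *If $\delta<\delta_*(\beta)$, the constant $(1+b)^2/\Gamma$ in (3) cannot be reduced.*

Rounded values of the threshold, and of the corresponding ratio between the largest and smallest stepsizes, are given below.

| $\beta$ | $-0.01$ | $-0.1$ | $-0.25$ | $-0.5$ | $-0.9$ |
|---|---|---|---|---|---|
| $\delta_*$ | 0.031 | 0.280 | 0.501 | 0.553 | 0.334 |
| $(1+\delta_*)/(1-\delta_*)$ | 1.06 | 1.78 | 3.01 | 3.47 | 2.00 |

The subtracted term in (2) lies between $2\delta/\pi$ and $\delta(2/\pi+c)+\delta^2/(1-c)$. Hence

$$\delta_*(\beta)=\pi|\beta|+O(\beta^2)\qquad(\beta\to0).$$

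In this regime the stepsize need not be smaller than the triangle requires.

**Theorem 4.3.** *For every $\nu\in[0,\pi)$ there is $b_0>0$ such that, if $0<\eta L\le|\beta|\le b_0$, then (1) with any $(\eta,\nu|\beta|)$-schedule satisfies*

$$\frac1T\sum_{k=0}^{T-1}\|\nabla f(z_k)\|^2\le\frac{\pi}{\pi-\nu}\cdot\frac{\|z_0-z_*\|^2}{|\beta|\eta^2T}\qquad(T\ge1).$$

By Theorem 4.2, no bound of this form holds for $\nu>\pi$. Our last result removes the threshold without additional gradient evaluations.

**Theorem 4.4.** *Replace $\eta_k$ by $(\eta_{k-1}+\eta_k)/2$ in the $x$-update of (1), with $\eta_{-1}=0$. Then Theorem 4.1 holds for every $\delta\in[0,1)$, with $c(1-\delta)$ in place of $\Gamma$.*

## 5 Reduction to a Scalar Scheduling Problem

After translation and scaling, we may assume $L=1$, $z_*=0$ and $f(0)=0$. From now on, constants $C$, constants in $O(\cdot)$, and the standing requirement that $\eta$ be small depend only on a number $\bar b<1$ with $b,\delta\le\bar b$. Further dependence is indicated when it occurs. The proofs for this section are in Section A.

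### 5.1 The change in energy

Write

$$g_k=\nabla_xf(x_k,y_k),\quad h_k=\nabla_yf(x_{k+1},y_k),\quad d_k=(-g_k,h_k),\quad F_k=(\nabla_xf,-\nabla_yf)(z_k),$$

and let $f_k=f(z_k)$ and $f_{k+1/2}=f(x_{k+1},y_k)$. The squared gradient norm and its *imbalance* are

$$e_k=\|\nabla f(z_k)\|^2,\qquad\sigma_k=\|\nabla_yf(z_k)\|^2-\|\nabla_xf(z_k)\|^2.$$

Momentum turns $r_k$ into the effective steps $a_k=r_k-ba_{k-1}$, where $a_k=0$ for $k<0$. They satisfy $|a_k|\le2/(1-b)$.

**Lemma 5.1.** *For all $j,k\ge0$,*

$$\|w_k\|+\|w_{k+1}\|+\|d_k+F_k\|\le C\eta\|F_k\|,\qquad\|w_{k+1}+\eta a_kF_k\|\le C\eta^2\|F_k\|,$$

$$\|F_j-F_k\|\le\big(\exp(C\eta|j-k|)-1\big)\|F_k\|.$$

We use the energy

$$V_k=\|z_k\|^2+b\|z_{k-1}\|^2-\tfrac b2\|w_k\|^2=(1+b+O(\eta))\|z_k\|^2,$$

where the second equality follows from Lemma 5.1 and $\|F_k\|\le\|z_k\|$. We also set

$$\begin{aligned}\gamma_k&=\langle g_k,x_k\rangle-f_k,&B_k^x&=f_{k+1/2}-f_k-\langle g_k,u_{k+1}\rangle,\\ \alpha_k&=f_{k+1/2}-\langle h_k,y_k\rangle,&B_k^y&=f_{k+1/2}+\langle h_k,v_{k+1}\rangle-f_{k+1},\end{aligned}$$

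and $B_k=B_k^x+B_k^y$. All of these vanish for $f=xy$.

**Lemma 5.2.** *We have $\alpha_k,B_k^x,B_k^y\ge0$, $\gamma_k\ge\frac\mu2\|z_k\|^2$, and*

$$V_{k+1}-V_k=\eta_k(f_{k+1}-f_k)-\tfrac b2\|w_k+w_{k+1}\|^2+\eta_k(B_k-2\alpha_k-2\gamma_k).\tag{6}$$

*Consequently,*

$$V_{k+1}-V_k+\mu\eta_k\|z_k\|^2\le\eta^2\Big(\sigma_kr_ka_k-\tfrac b2e_k(a_k+a_{k-1})^2\Big)+O(\eta^3)e_k,\tag{7}$$

*and (7) is an equality for $f=xy$.*

Identity (6) explains the instability. For a constant stepsize, its first term telescopes. A schedule that takes long steps while $f$ rises and short steps while $f$ falls makes this term add energy, in competition with the damping from the second term.

### 5.2 The worst schedule for a fixed imbalance

Define

$$\Phi_\delta(\sigma,e)=\sigma-ce+\max\Big\{\delta|\sigma-ce|,\ \frac{\delta^2\sigma}{1-c}\Big\},\qquad\Psi(s)=\Phi_\delta(s,1).$$

The function $\Phi_\delta$ is *sublinear*, meaning convex and positively homogeneous. By (2), $\frac1\pi\int_0^\pi\Psi(\cos\theta)\,d\theta=-\Gamma$.

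**Lemma 5.3.** *For every $s\in[-1,1]$ and every finite block $I$ of consecutive indices,*

$$\sum_{k\in I}\Big(sr_ka_k-\tfrac b2(a_k+a_{k-1})^2\Big)\le\frac{\Psi(s)}{1+b}\sum_{k\in I}r_k+O(1).$$

*If $|I|$ is even, then whatever the earlier stepsizes are, equality up to $O(1)$ holds for one of three choices of $(r_k)_{k\in I}$: constantly $1+\delta$, constantly $1-\delta$, or alternating between the two.*

The gradient changes slowly, so this lemma applies to long stretches of a trajectory. Put $\tau_k=\eta_k/(1+b)$. For a *window* $T_0<T$, sums run over $T_0\le k<T$, and

$$S=\sum\tau_ke_k,\qquad D=\max_{T_0\le k\le T}\|z_k\|.$$

**Proposition 5.4.** *On every window,*

$$V_T-V_{T_0}+\mu\sum\eta_k\|z_k\|^2\le\eta\sum\tau_k\Phi_\delta(\sigma_k,e_k)+C\eta^{3/2}(S+D^2).$$

## 6 An Arcsine Law for Convex-Concave Trajectories

It remains to understand how $\sigma_k/e_k\in[-1,1]$ is distributed along a trajectory. For $f=xy$ the iterates rotate at nearly constant speed, so this ratio is distributed like $\cos\theta$ with $\theta$ uniform. This is the arcsine distribution.

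A nonlinear objective might be expected to do worse, by keeping the ratio near $\pm1$. The next theorem rules this out. Up to error terms, no convex-concave objective spreads the ratio more widely than the arcsine distribution does.

**Theorem 6.1.** *Let $\Phi:\mathbb R^2\to\mathbb R$ be sublinear and put $\bar\Phi=\frac1\pi\int_0^\pi\Phi(\cos\theta,1)\,d\theta$. For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $(\varepsilon,\Phi,\bar b)$, such that on every window*

$$\sum\tau_k\Phi(\sigma_k,e_k)\le(\bar\Phi+\varepsilon+C_\varepsilon\sqrt\eta)\,S+C_\varepsilon D^2/\sqrt\eta.$$

We derive this from a statement about paths. For a path $Z=(X,Y)$, define

$$\Omega(t,t')=\langle X(t),\dot X(t')\rangle+\langle\dot Y(t),Y(t')\rangle.$$

This kernel vanishes along every bilinear flow $\dot X=-AY$, $\dot Y=A^*X$. The following proposition shows that its size controls the departure from the arcsine law. Norms $\|\cdot\|_p$ are $L^p$ norms.

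**Proposition 6.2.** *Let $Z:\mathbb R\to\mathcal H\times\mathcal K$ be continuous, piecewise linear with finitely many pieces, and compactly supported. Suppose that $N,M\ge0$ and $\lambda_0>0$ satisfy, for every $\ell\in\mathbb R$,*

$$\int|\Omega(t+\ell,t)|\,dt\le N,\qquad\|\dot Z(\cdot+\ell)-\dot Z\|_2\le M(1+|\ell|/\lambda_0).$$

*Then for every sublinear $\Phi$ and every $\varepsilon>0$,*

$$\int\Phi\big(\|\dot Y\|^2-\|\dot X\|^2,\|\dot Z\|^2\big)\,dt\le(\bar\Phi+\varepsilon)\|\dot Z\|_2^2+C_\varepsilon\big(N/\lambda_0+M\|\dot Z\|_2\big),$$

*where $C_\varepsilon$ depends only on $(\varepsilon,\Phi)$.*

For the interpolated iterates, convex-concavity bounds $\Omega$ from below. The symmetric part of $\Omega$ integrates to zero along each diagonal, which turns this lower bound into the required bound on $|\Omega|$. Both proofs are in Section B. Sections C and D deduce the theorems of Section 4.

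## 7 Conclusion

We determined exactly how much stepsize fluctuation AltGDA-NeMo tolerates on smooth convex-concave problems when the stepsizes are small. The scalar bilinear game is the worst case for both the threshold and the constant in the rate. A small negative momentum tolerates only a proportionally small fluctuation, and staggering the two players' stepsizes removes this restriction.

We have not computed $\bar\eta$ or $b_0$ explicitly, and we do not decide convergence at $\delta=\delta_*(\beta)$. Our results concern the heavy-ball form (1). The moving-average form of momentum used in Adam differs from (1) when the stepsize varies, and its threshold remains open.

## A Missing Proofs for Section 5

**Proof of Lemma 5.1.** The update is $w_{k+1}=-bw_k+\eta_kd_k$, and smoothness gives $\|d_k+F_k\|\le\|u_{k+1}\|$. Let $K=4/(1-b)$ and $\eta\le K^{-2}$.

Suppose $\|w_k\|\le K\eta\|F_k\|$, as is true for $k=0$. Since $\eta_k\le2\eta$,

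$$(1-2\eta)\|w_{k+1}\|\le(bK+2)\eta\|F_k\|=(K-2)\eta\|F_k\|.$$

Hence $\|w_{k+1}\|\le(K-1)\eta\|F_k\|$. Smoothness then gives $\|F_{k+1}\|\ge(1-1/K)\|F_k\|$, so $\|w_{k+1}\|\le K\eta\|F_{k+1}\|$. This completes the induction and proves the first estimate. It also gives

$$\|F_{k+1}-F_k\|\le K\eta\min\{\|F_k\|,\|F_{k+1}\|\},$$

which implies the third estimate by iteration.

The residual $\varrho_k=w_{k+1}+\eta a_kF_k$ satisfies $\varrho_{-1}=0$ and

$$\varrho_k=-b\varrho_{k-1}+b\eta a_{k-1}(F_{k-1}-F_k)+\eta_k(d_k+F_k).$$

Therefore

$$\|\varrho_k\|\le C\eta^2\sum_{j=0}^kb^j\|F_{k-j}\|\le C\eta^2\|F_k\|\sum_{j\ge0}b^j(1+K\eta)^j.$$

The last sum is $O(1)$ because $K\eta\le(1-b)/4$. ∎

**Proof of Lemma 5.2.** Assumptions 1 and 3 give

$$-\gamma_k+\tfrac\mu2\|x_k\|^2\le f(0,y_k)\le-\tfrac\mu2\|y_k\|^2,\qquad0\le f(x_{k+1},0)\le\alpha_k.$$

Assumptions 1 and 2 give $0\le B_k^x\le\frac12\|u_{k+1}\|^2$ and $0\le B_k^y\le\frac12\|v_{k+1}\|^2$.

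For any sequence $(z_k)$, expanding both sides shows that

$$\langle w_{k+1}+bw_k,\,z_{k+1}+z_k\rangle=V_{k+1}-V_k+\tfrac b2\|w_k+w_{k+1}\|^2.\tag{8}$$

For the iterates, the left side equals $\eta_k\langle d_k,z_k+z_{k+1}\rangle$. By the definitions,

$$\begin{aligned}\langle g_k,x_k+x_{k+1}\rangle&=f_k+f_{k+1/2}-B_k^x+2\gamma_k,\\ \langle h_k,y_k+y_{k+1}\rangle&=f_{k+1/2}+f_{k+1}+B_k^y-2\alpha_k.\end{aligned}\tag{9}$$

This proves (6). Lemma 5.1 and smoothness give $B_k=O(\eta^2)e_k$ and

$$f_{k+1}-f_k=\eta a_k\sigma_k+O(\eta^2)e_k,\qquad\|w_k+w_{k+1}\|^2=\eta^2(a_k+a_{k-1})^2e_k+O(\eta^3)e_k.\tag{10}$$

Substituting these in (6) proves (7). For $f=xy$, the discarded terms are zero. ∎

**Proof of Lemma 5.3.** Extend $(r_k)_{k\in I}$ periodically, and replace $a_k$ by the periodic solution $\sum_{j\ge0}(-b)^jr_{k-j}$. The difference between the two solutions is bounded at the index preceding $I$, and is multiplied by $-b$ at each step in $I$. So the replacement changes the sum by $O(1)$.

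Let $\mathbb E$ denote the average over a period, and let $\bar r=\mathbb Er_k$. We must show that

$$J:=s\,\mathbb Er_ka_k-\tfrac b2\mathbb E(a_k+a_{k-1})^2\le\frac{\Psi(s)\bar r}{1+b}.$$

Expanding $r_k=a_k+ba_{k-1}$ gives

$$\mathbb Er_ka_k=\tfrac12\big(\mathbb Er_k^2+(1-b^2)\mathbb Ea_k^2\big),\qquad\tfrac b2\mathbb E(a_k+a_{k-1})^2=\frac{\mathbb Er_k^2}{1+b}-(1-c)\mathbb Er_ka_k.\tag{11}$$

First suppose $s\le0$. We have $\mathbb Ea_k=\bar r/(1+b)$. Jensen's inequality and the first identity give $\mathbb Er_ka_k\ge\bar r^2/(1+b)$. Jensen's inequality also gives $\frac b2\mathbb E(a_k+a_{k-1})^2\ge c\bar r^2/(1+b)$. Thus

$$(1+b)J\le(s-c)\bar r^2\le(1-\delta)(s-c)\bar r=\Psi(s)\bar r.$$

Now suppose $s\ge0$. By the second identity,

$$J=(s+1-c)\sum_{j\ge0}(-b)^j\,\mathbb Er_kr_{k-j}-\frac{\mathbb Er_k^2}{1+b}.$$

Using $\mathbb Er_kr_{k-j}\le\mathbb Er_k^2$ for even $j$, we obtain

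$$J\le\sum_{j\text{ odd}}(1-b^2)b^{j-1}\,\mathbb E\,R(r_k,r_{k-j}),\tag{12}$$

where the weights sum to one and

$$R(r,r')=\frac{s+1-c}{1-b^2}\Big(\frac{r^2+r'^2}2-brr'\Big)-\frac{r^2+r'^2}{2(1+b)}.$$

With $p=(r+r')/2$ and $q=(r-r')/2$, this becomes

$$\frac{(1+b)R(r,r')}{p}=(s-c)p+\frac{s}{1-c}\cdot\frac{q^2}{p}.$$

The right side is convex on $[1-\delta,1+\delta]^2$. Its values at the corners are $(1\pm\delta)(s-c)$ and $s-c+\delta^2s/(1-c)$, whose maximum is $\Psi(s)$. Hence $(1+b)R\le\Psi(s)p$, and (12) gives the claim.

For sequences of period two, (12) is an equality for every $s\in[-1,1]$. Choosing the best corner proves the last assertion. ∎

**Proof of Proposition 5.4.** Split the window into blocks of length $n=2\lceil\eta^{-1/2}\rceil$ and at most one shorter block. On a block $I$ with first index $j$, Lemma 5.1 gives

$$|\sigma_k-\sigma_j|+|e_k-e_j|\le C\sqrt\eta\,e_j.\tag{13}$$

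If $e_j=0$, the right side of (7) vanishes on $I$. Otherwise, sum (7), use (13), and apply Lemma 5.3 with $s=\sigma_j/e_j$. On a full block, the $O(1)$ term of that lemma is $O(\sqrt\eta)\sum_Ir_k$. As $\Phi_\delta$ is Lipschitz, we get

$$V_{j+n}-V_j+\mu\sum_I\eta_k\|z_k\|^2\le\eta\sum_I\tau_k\big(\Phi_\delta(\sigma_k,e_k)+O(\sqrt\eta)e_k\big).\tag{14}$$

The shorter block contributes an error of $O(n\eta^2)D^2=O(\eta^{3/2})D^2$. Summing over the blocks finishes the proof. ∎

## B Missing Proofs for Section 6

### B.1 Proof of Proposition 6.2

The path lies in a finite-dimensional subspace, so we may work in coordinates. Put

$$G^\pm(t,t')=\langle\dot Y(t),\dot Y(t')\rangle\pm\langle\dot X(t),\dot X(t')\rangle,\qquad e(t)=G^+(t,t),\qquad\sigma(t)=G^-(t,t).$$

With $\Omega^\top(t,t')=\Omega(t',t)$, differentiation in the sense of distributions gives

$$(\partial_1\pm\partial_2)G^\pm=\partial_1\partial_2(\Omega\pm\Omega^\top).\tag{15}$$

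We decompose $(\sigma,e)$ into narrow frequency bands, bound the remainder using (15), and prove the inequality in each band.

**Step 1: filters.** Our convention is $\hat\psi(\xi)=\int\psi(t)\exp(-i\xi t)\,dt$. Fix $\varepsilon'>0$, and choose $\psi$ so that $\hat\psi$ is real, smooth, supported in $(1,1+\varepsilon')$, and satisfies $\int_0^\infty\hat\psi(\xi)^2\,d\xi/\xi=1$.

Writing $\omega=\sqrt{(\xi^2+\zeta^2)/2}$, define Schwartz kernels on $\mathbb R^2$ by

$$\hat\kappa(\xi,\zeta)=\hat\psi(\omega)^2,\qquad\hat\chi(\xi,\zeta)=\int_\omega^\infty\hat\psi(u)^2\frac{du}u,$$

$$\Pi^+(t,t')=2\operatorname{Re}\big(\psi(t)\overline{\psi(t')}\big),\qquad\Pi^-(t,t')=2\operatorname{Re}\big(\psi(t)\psi(t')\big).$$

The function $\hat\chi$ equals one near the origin, so it is smooth and $\int\chi=1$. On a filter or kernel, a subscript $\lambda$ denotes the dilation preserving the $L^1$ norm, such as $\psi_\lambda=\lambda^{-1}\psi(\cdot/\lambda)$ and $\chi_\lambda=\lambda^{-2}\chi(\cdot/\lambda)$.

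Taking Fourier transforms shows that $-\lambda\,\partial_\lambda\chi_\lambda=\kappa_\lambda$. Since $G^\pm\in L^1$, we have $\chi_\lambda*G^\pm\to0$ uniformly as $\lambda\to\infty$. Therefore

$$\chi_{\lambda_0}*G^\pm=\int_{\lambda_0}^\infty\kappa_\lambda*G^\pm\,\frac{d\lambda}\lambda.\tag{16}$$

**Step 2: decomposition.** We have

$$\hat\Pi^\pm(\xi,\zeta)=\hat\psi(\xi)\hat\psi(\mp\zeta)+\hat\psi(-\xi)\hat\psi(\pm\zeta).$$

On the line $\xi\pm\zeta=0$, this equals $\hat\psi(|\xi|)^2=\hat\kappa$. Thus $(\hat\kappa-\hat\Pi^\pm)/(i(\xi\pm\zeta))$ extends to a smooth, compactly supported function. In other words, there are Schwartz kernels $\Theta^\pm$ with

$$\kappa-\Pi^\pm=(\partial_1\pm\partial_2)\Theta^\pm.$$

By (15) and scaling,

$$(\kappa_\lambda-\Pi^\pm_\lambda)*G^\pm=\lambda^{-1}(\partial_1\partial_2\Theta^\pm)_\lambda*(\Omega\pm\Omega^\top).$$

The first hypothesis and Fubini's theorem now give

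$$\int\big|\big((\kappa_\lambda-\Pi^\pm_\lambda)*G^\pm\big)(t,t)\big|\,dt\le\frac{2N}{\lambda}\|\partial_1\partial_2\Theta^\pm\|_1.\tag{17}$$

The second hypothesis and the Cauchy–Schwarz inequality give

$$\int|G^\pm(t-\ell,t-\ell')-G^\pm(t,t)|\,dt\le M\|\dot Z\|_2\Big(2+\frac{|\ell|+|\ell'|}{\lambda_0}\Big).$$

Integrating against $|\chi_{\lambda_0}(\ell,\ell')|$, we obtain

$$\int|(\chi_{\lambda_0}*G^\pm)(t,t)-G^\pm(t,t)|\,dt\le C_{\varepsilon'}M\|\dot Z\|_2.\tag{18}$$

Let $P_\lambda=\psi_\lambda*\dot X$ and $Q_\lambda=\psi_\lambda*\dot Y$, which are complex vector-valued functions. With a dot denoting the bilinear product, without conjugation, put

$$e_\lambda=2(\|Q_\lambda\|^2+\|P_\lambda\|^2),\qquad\sigma_\lambda=2(Q_\lambda\cdot Q_\lambda-P_\lambda\cdot P_\lambda).$$

Then $|\sigma_\lambda|\le e_\lambda$. On the diagonal, $\Pi_\lambda^+*G^+=e_\lambda$ and $\Pi_\lambda^-*G^-=\operatorname{Re}\sigma_\lambda$. Combining (16)–(18) yields

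$$(\sigma,e)=\int_{\lambda_0}^\infty(\operatorname{Re}\sigma_\lambda,e_\lambda)\frac{d\lambda}\lambda+\mathcal R,\qquad\|\mathcal R\|_1\le C_{\varepsilon'}\big(N/\lambda_0+M\|\dot Z\|_2\big).\tag{19}$$

The integral converges absolutely because $\|e_\lambda\|_\infty$ decays like $\lambda^{-2}$ or faster.

**Step 3: one band.** The spectrum of $U=(P_\lambda,Q_\lambda)$ lies in $[1/\lambda,(1+\varepsilon')/\lambda]$. For $0\le\ell\le\pi\lambda$, Plancherel's theorem gives

$$\|U(\cdot+\ell)-\exp(i\ell/\lambda)U\|_2\le\pi\varepsilon'\|U\|_2.$$

Since $\|e_\lambda\|_1=2\|U\|_2^2$, the Cauchy–Schwarz inequality bounds both

$$\|e_\lambda(\cdot+\ell)-e_\lambda\|_1\quad\text{and}\quad\|\sigma_\lambda(\cdot+\ell)-\exp(2i\ell/\lambda)\sigma_\lambda\|_1$$

by $2\pi\varepsilon'\|e_\lambda\|_1$.

The integral of $\Phi(\operatorname{Re}\sigma_\lambda,e_\lambda)$ is invariant under time shifts, and $\Phi$ is Lipschitz. Averaging over $\ell\in[0,\pi\lambda]$ therefore gives

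$$\int\Phi(\operatorname{Re}\sigma_\lambda,e_\lambda)\,dt\le\int\frac1\pi\int_0^\pi\Phi(|\sigma_\lambda|\cos\theta,e_\lambda)\,d\theta\,dt+C_\Phi\varepsilon'\|e_\lambda\|_1.$$

The map $p\mapsto\int_0^\pi\Phi(p\cos\theta,e_\lambda)\,d\theta$ is even and convex, so it is nondecreasing for $p\ge0$. We may thus replace $|\sigma_\lambda|$ by $e_\lambda$, which gives

$$\int\Phi(\operatorname{Re}\sigma_\lambda,e_\lambda)\,dt\le(\bar\Phi+C_\Phi\varepsilon')\|e_\lambda\|_1.\tag{20}$$

**Step 4: summing the bands.** Apply the sublinearity of $\Phi$ to (19), integrate in $t$, and use (20):

$$\int\Phi(\sigma,e)\,dt\le(\bar\Phi+C_\Phi\varepsilon')\int_{\lambda_0}^\infty\|e_\lambda\|_1\frac{d\lambda}\lambda+C_\Phi\|\mathcal R\|_1.$$

By the second coordinate of (19), the integral on the right differs from $\|\dot Z\|_2^2$ by at most $\|\mathcal R\|_1$. Choosing $\varepsilon'$ with $C_\Phi\varepsilon'\le\varepsilon$ completes the proof. ∎

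### B.2 Proof of Theorem 6.1

**The path.** Set $t_{T_0}=0$, $t_{k+1}=t_k+\tau_k$ and $I_k=(t_k,t_{k+1})$. Let $Z$ interpolate linearly between the values

$$Z(t_k)=\frac{z_k+bz_{k-1}}{1+b}\quad(T_0\le k\le T),\qquad Z(-1)=Z(t_T+1)=0,$$

and vanish outside $[-1,t_T+1]$. We call $[-1,0]$ and $[t_T,t_T+1]$ the end intervals. The update rule and Lemma 5.1 show that, on $I_k$,

$$\dot Z=d_k,\qquad\|Z-z_k\|+\|Z-z_{k+1}\|+\|\dot Z+F_k\|\le C\eta\|F_k\|.\tag{21}$$

Also $\|Z\|+\|\dot Z\|\le CD$ almost everywhere. Hence $\|\dot Z\|_2^2=S+O(\eta S+D^2)$. Likewise, the left side in Proposition 6.2 differs from $\sum\tau_k\Phi(\sigma_k,e_k)$ by at most $C_\Phi\cdot O(\eta S+D^2)$.

**The bound $N$.** Convexity in $x$ and concavity in $y$ give, for all $j,k$,

$$\langle g_k,x_{j+1}\rangle-\gamma_k\le f(x_{j+1},y_k)\le\langle h_j,y_k\rangle+\alpha_j.$$

For $t\in I_j$ and $t'\in I_k$, this and (21) imply

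$$\Omega(t,t')=\langle h_j,Y(t')\rangle-\langle g_k,X(t)\rangle\ge-\alpha_j-\gamma_k-C\eta(e_j+e_k).$$

Define $\rho\ge0$ to be $\alpha_k+\gamma_k+C\eta e_k$ on $I_k$, $CD^2$ on the end intervals, and zero elsewhere. Then, for almost every $t$ and $t'$,

$$\Omega(t,t')\ge-\rho(t)-\rho(t').\tag{22}$$

Indeed, the bound $|\Omega|\le CD^2$ covers the end intervals, and $\Omega=0$ if either argument is outside $[-1,t_T+1]$. Only the finitely many breakpoints are excluded.

On $I_k$ we have

$$\alpha_k+\gamma_k=f_{k+1/2}-f_k-\langle d_k,z_k\rangle=-\langle\dot Z,Z\rangle+O(\eta)e_k.$$

The first term on the right is the derivative of $-\frac12\|Z\|^2$. Thus $\int\rho\le C(D^2+\eta S)$.

For each $\ell$,

$$\Omega(t+\ell,t)+\Omega(t,t+\ell)=\frac d{dt}\langle Z(t+\ell),Z(t)\rangle,$$

which integrates to zero. By (22), $|\Omega(t,t')|\le\Omega(t,t')+2\rho(t)+2\rho(t')$. Adding this inequality at $(t+\ell,t)$ and $(t,t+\ell)$ and integrating shows that we may take

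$$N=8\int\rho\le C(D^2+\eta S).$$

**The bound $M$.** Let $|\ell|\le1$. If $t\in I_k$ and $t+\ell\in I_j$, then $\eta|j-k|\le C(|\ell|+\eta)$. Lemma 5.1 gives $\|d_j-d_k\|\le C(|\ell|+\eta)\|F_k\|$. The other times at which $\dot Z(t+\ell)\ne\dot Z(t)$ have measure at most six. Therefore

$$\|\dot Z(\cdot+\ell)-\dot Z\|_2\le C\big((|\ell|+\eta)\sqrt S+D\big).$$

This also holds for $|\ell|>1$, by the triangle inequality. We may thus take $\lambda_0=\sqrt\eta$ and $M=C(\sqrt{\eta S}+D)$.

Using $2D\sqrt S\le\sqrt\eta S+D^2/\sqrt\eta$, we conclude that

$$N/\lambda_0+M\|\dot Z\|_2\le C(\sqrt\eta S+D^2/\sqrt\eta).$$

Proposition 6.2 now gives the theorem. ∎

## C Proofs of the Convergence Upper Bounds

### C.1 Proof of Theorem 4.1

Fix $0<\varepsilon_1<\min\{\Gamma,\frac12\}$. Combine Proposition 5.4 with Theorem 6.1, applied to $\Phi_\delta$ with tolerance $\varepsilon_1/2$. Recall that $\bar\Phi_\delta=-\Gamma$ and $V_k=(1+b+O(\eta))\|z_k\|^2$. Once $\eta$ is small in terms of $(\beta,\delta,\varepsilon_1)$, every window satisfies

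$$(1+b)\big(\|z_T\|^2-\|z_{T_0}\|^2\big)+(\Gamma-\varepsilon_1)\eta S+(1-\delta)\eta\mu\sum\|z_k\|^2\le\varepsilon_1D^2.\tag{23}$$

If $D>\|z_{T_0}\|$, apply (23) to the window that ends where $D$ is attained. In either case,

$$D^2\le\frac{\|z_{T_0}\|^2}{1-\varepsilon_1}\le2\|z_{T_0}\|^2.\tag{24}$$

Substituting this in (23) gives

$$(\Gamma-\varepsilon_1)\eta S+(1-\delta)\eta\mu\sum\|z_k\|^2\le(1+b+2\varepsilon_1)\|z_{T_0}\|^2.\tag{25}$$

Since $\sum\eta_ke_k=(1+b)S$, taking $T_0=0$, $T\to\infty$ and $\varepsilon_1$ small proves (3).

If $\mu=0$, then (4) follows from (24). Otherwise let $m=\lceil12/((1-\delta)\eta\mu)\rceil$, which is at most $13/((1-\delta)\eta\mu)$. By (24) and (25),

$$\|z_{T_0+m}\|^2\le\frac2m\sum_{k=T_0}^{T_0+m-1}\|z_k\|^2\le\frac{6\|z_{T_0}\|^2}{(1-\delta)\eta\mu m}\le\tfrac12\|z_{T_0}\|^2.$$

Iterating and using (24) once more gives $\|z_T\|^2\le4\cdot2^{-T/m}\|z_0\|^2$. This implies (4), because $(\log2)/13>1/20$. ∎

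### C.2 Proof of Theorem 4.3

Here $\eta\le b$ and $\delta=\nu b$. For small $b_0$ we may take $\bar b=\frac12$, so all constants are independent of $b$. We have $a_k=1+O(b)$ and $\tau_k=\eta(1+O(b))$ for $k\ge0$. Take $T_0=0$ and put $E=\sum e_k$.

The bound $B_k=O(\eta^2)e_k$ is too weak when $\eta$ is comparable to $b$, so we first improve it on average. Let

$$\Delta_k=\langle F_{k+1}-F_k,w_{k+1}\rangle,\qquad B_k'=f_{k+1}-f_{k+1/2}-\langle\nabla_yf(z_{k+1}),v_{k+1}\rangle.$$

The standard inequality for the smooth convex function $-f(x_{k+1},\cdot)$ gives $B_k'\ge\frac12\|h_k-\nabla_yf(z_{k+1})\|^2$. Moreover,

$$f_{k+1}-\langle\nabla_xf(z_{k+1}),u_{k+1}\rangle\le f(x_k,y_{k+1})\le f_k+\langle\nabla_yf(z_k),v_{k+1}\rangle,$$

which rearranges to $B_k^x+B_k'\le\Delta_k$. It follows that

$$B_k^x\le\min\{\Delta_k,\tfrac12\|u_{k+1}\|^2\}\le\sqrt{\Delta_k/2}\,\|u_{k+1}\|,$$

$$B_k^y\le B_k^y+B_k'=\langle h_k-\nabla_yf(z_{k+1}),v_{k+1}\rangle\le\sqrt{2\Delta_k}\,\|v_{k+1}\|.$$

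Hence $B_k\le2\sqrt{\Delta_k}\|w_{k+1}\|\le\Delta_k/\sqrt b+\sqrt b\,\|w_{k+1}\|^2$.

Since $w_{k+1}=-\eta F_k+O(b\eta)\|F_k\|$, we have $\Delta_k=\frac\eta2(e_k-e_{k+1})+O(b\eta^2)e_k$. Summing and using $\eta\le b$ gives

$$\sum\eta_kB_k\le Cb^{3/2}(D^2+\eta^2E).\tag{26}$$

Now sum (6), splitting $\eta_k=\eta+\eta(r_k-1)$ in its first term. The constant part telescopes to $\eta(f_T-f_0)\le\eta D^2$. By (10),

$$|f_{k+1}-f_k|\le\eta|\sigma_k|+O(b\eta)e_k,\qquad\|w_k+w_{k+1}\|^2=(4+O(b))\eta^2e_k,$$

the latter for $k\ge1$. The index $k=0$ adds an error of $O(b\eta^2)D^2$. With (26), we get

$$V_T-V_0\le b\eta^2\Big(\nu\sum|\sigma_k|-2E+C\sqrt b\,E\Big)+CbD^2.$$

Theorem 6.1 with $\Phi(\sigma,e)=|\sigma|$, for which $\bar\Phi=2/\pi$, gives

$$\sum|\sigma_k|\le(2/\pi+\varepsilon+C_\varepsilon\sqrt b)E+C_\varepsilon\eta^{-3/2}D^2.$$

Choose $\varepsilon$ and then $b_0$ small in terms of $\nu$. Since $V_k=(1+O(b))\|z_k\|^2$, we obtain, for every $T$,

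$$\|z_T\|^2-\|z_0\|^2+\tfrac32(1-\nu/\pi)\,b\eta^2E\le\tfrac13D^2.$$

As in (24), this implies $D^2\le\frac32\|z_0\|^2$. Therefore $(1-\nu/\pi)b\eta^2E\le\|z_0\|^2$, which is the claim. ∎

### C.3 Proof of Theorem 4.4

Put $r_{-1}=0$, $\tilde\eta_k=(\eta_{k-1}+\eta_k)/2$ and $\tilde a_k=(a_{k-1}+a_k)/2$. Both players' stepsizes are at most $2\eta$, and $\eta\tilde a_k=\tilde\eta_k-b\eta\tilde a_{k-1}$. So the proof of Lemma 5.1 applies, with $\tilde a_k$ in place of $a_k$ in the $x$-component.

In (8), the two lines of (9) now carry the weights $-\tilde\eta_k$ and $\eta_k$. Their function values add up to

$$\eta_kf_{k+1}-\eta_{k-1}f_k+\tfrac12(\eta_k-\eta_{k-1})(f_{k+1/2}-f_k),$$

and $f_{k+1/2}-f_k=-\eta\tilde a_k\|g_k\|^2+O(\eta^2)e_k$.

Let $W_k=V_k-\eta_{k-1}f_k$, which equals $(1+b+O(\eta))\|z_k\|^2$. Then

$$W_{k+1}-W_k+\mu\tilde\eta_k\|z_k\|^2\le-\eta^2\big(p_k\|\nabla_xf(z_k)\|^2+q_k\|\nabla_yf(z_k)\|^2\big)+O(\eta^3)e_k,$$

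where

$$p_k=\tfrac14(r_k-r_{k-1})(a_k+a_{k-1})+\tfrac b2(\tilde a_k+\tilde a_{k-1})^2,\qquad q_k=\tfrac b2(a_k+a_{k-1})^2.$$

We have $r_k-r_{k-1}=(a_k-a_{k-1})+b(a_{k-1}-a_{k-2})$. Apply (8) to the bounded scalar sequence $(a_k)$. It shows that the first term of $p_k$ is a nonnegative number plus a telescoping difference of bounded terms. Its sum over any block $I$ is therefore at least $-C$.

Both $\sum_I(a_k+a_{k-1})$ and $\sum_I(\tilde a_k+\tilde a_{k-1})$ equal $\frac2{1+b}\sum_Ir_k+O(1)$. The Cauchy–Schwarz inequality thus gives

$$\min\Big\{\sum_Ip_k,\ \sum_Iq_k\Big\}\ge\frac{2b\,(\sum_Ir_k)^2}{(1+b)^2|I|}-C\ge\frac{c(1-\delta)}{1+b}\sum_Ir_k-C.$$

Using the blocks from the proof of Proposition 5.4 and the estimate (13), we obtain

$$W_T-W_{T_0}+\big(c(1-\delta)-C\sqrt\eta\big)\eta S+(1-\delta)\eta\mu\sum\|z_k\|^2\le C\eta D^2.$$

The right side also absorbs the effect of the initial half-step on the term containing $\mu$. For small $\eta$, this gives (23) with $c(1-\delta)$ in place of $\Gamma$. The rest of Section C.1 applies unchanged. ∎

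## D Proof of the Convergence Lower Bound

**Proof of Theorem 4.2.** By scaling, take $f=xy$. Then $e_k=\|z_k\|^2$, which never vanishes by Lemma 5.1, and $\sigma_k=x_k^2-y_k^2$. Put $s_k=\sigma_k/e_k$.

Divide the indices into blocks of length $n=2\lceil\eta^{-1/2}\rceil$. On the block starting at $j$, use the extremal pattern of Lemma 5.3 for $s=s_j$. Since (7) is an equality for this objective, so is (14):

$$V_{j+n}-V_j=\eta e_j\sum_{k=j}^{j+n-1}\tau_k\big(\Psi(s_k)+O(\sqrt\eta)\big).$$

The right side is $O(\eta^{3/2})e_j$, and $V_j=(1+b+O(\eta))e_j$. Divide by $V_j$, take the logarithm of $V_{j+n}/V_j$, and sum over the blocks. With $t_T=\sum_{k<T}\tau_k$, this gives

$$\log\frac{\|z_T\|^2}{\|z_0\|^2}=\frac\eta{1+b}\Big(\sum_{k<T}\tau_k\Psi(s_k)+O(\sqrt\eta)\,t_T\Big)+O(\eta),\tag{27}$$

where the last term also covers an incomplete block.

Let $Z$ be the path of Section B.2 with $T_0=0$, and let $\varphi(t)$ be a continuous choice of its polar angle on $[0,t_T]$. By (21), $\dot Z=(-Y,X)+O(\eta)\|Z\|$. Hence $\dot\varphi=1+O(\eta)$, and $s_k=\cos2\varphi(t)+O(\eta)$ on $I_k$. The periodic function $\Psi(\cos2\varphi)$ has mean $-\Gamma$, so

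$$\sum_{k<T}\tau_k\Psi(s_k)=\int_0^{t_T}\Psi(\cos2\varphi)\,\dot\varphi\,dt+O(\eta)t_T=-\Gamma t_T+O(1+\eta t_T).$$

Substitution in (27) proves (5).

If $\delta>\delta_*(\beta)$, then $\Gamma<0$. Given any $\eta$ and $L$, apply (5) to the $L$-smooth objective $L'xy$ with $L'\in(0,L]$ sufficiently small. The right side grows linearly in $T$, which proves the first consequence.

If $\delta<\delta_*(\beta)$, return to $L=1$ and put $\Lambda_k=\eta t_k/(1+b)$. By (5),

$$\|z_k\|^2\ge\exp\big(-C\eta-(\Gamma+C\sqrt\eta)\Lambda_k\big)\|z_0\|^2.$$

A left Riemann sum of a decreasing function is at least its integral. Therefore

$$\eta\sum_{k\ge0}\eta_ke_k=(1+b)^2\sum_{k\ge0}(\Lambda_{k+1}-\Lambda_k)\|z_k\|^2\ge\frac{(1+b)^2\exp(-C\eta)}{\Gamma+C\sqrt\eta}\|z_0\|^2.$$

Letting $\eta\to0$ proves the second consequence. ∎
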